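# Learning Interleaving Parallel Automata with an Optimal Number of Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CL\* algorithm of Labbaf, Groote, Hojjat and Mousavi learns a Mealy machine together with its finest decomposition into interleaving components. It is proved correct, but it comes with no query bound, and it needs either minimal counter-examples or an exponential search. We give a polynomial-time algorithm for arbitrary counter-examples, together with matching lower bounds. Suppose that the system has $K$ inputs and $p$ components of at most $n$ states, and that counter-examples have length at most $m$. Our algorithm always finds the finest decomposition. In expectation it uses $O(Kn^2+K\log K+pn\log m)$ resets and at most $8pn$ equivalence queries, regardless of the size of the alphabet. Over a wide range of parameters, the optimal number of resets for learners with $O(pn)$ equivalence queries is $\Theta(K(n^2+\log p))$, against $\Theta(Kn^2)$ when the decomposition is given.

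## 1 Introduction

A system of interleaving components can have exponentially more states than its components have together. Labbaf et al. [12] showed that the components can be learned separately even when their alphabets are unknown. Their algorithm CL\* starts from singleton alphabets, learns a machine for each, and merges alphabets in response to counter-examples. Their main result is that this terminates with a correct model and the finest decomposition.

In this paper we determine what it costs not to know the decomposition. Let component $i$ have $k_i$ inputs and $n_i$ states, for $1\le i\le p$, and put

$$K=\sum_i k_i,\qquad N=\sum_i(n_i-1),\qquad n=\max_i n_i .$$

Let $m$ bound the length of counter-examples. A learner that is told the alphabets can run the Rivest–Schapire algorithm [16] on each component. It then uses $O(\sum_i k_in_i^2+N\log m)$ resets and $N+1$ equivalence queries. Faster processing of counter-examples does not bring CL\* down to this baseline.

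**Example.** Consider a counter modulo $n\ge2$ with $k$ inputs. Each input increments the counter, and the output is 1 exactly when it wraps around. CL\* first learns $k$ copies of this counter, one per input. For $a$ and $b$ in different alphabets, $a^{n-1}b$ is then a shortest counter-example, and it merges only two alphabets. So CL\* can take $k-1$ further rounds, although $N=n-1$.

The example shows two sources of waste: states are discovered repeatedly, and equivalence queries are spent on individual inputs. We remove the first by packing distinguishing words of many components into a few shared words, called *tracks*. We remove the second by testing random subwords of the alphabet. This answers two research questions.

**RQ1** How close to the baseline can a learner come without knowing the alphabets?

**RQ2** How much of the remaining overhead is unavoidable?

For RQ1, our algorithm uses, in expectation, at most $8N+1$ equivalence queries and

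$$O\Big(\sum_i k_in_i^2+N(n+\log m)+K\log K\Big)$$

resets (Theorems 1–3). For RQ2, we prove lower bounds for all randomised learners, with arbitrary hypotheses and unlimited computation (Theorems 4 and 5). In the range given in Corollary 1, our number of resets is optimal up to a constant factor.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents and analyses the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

Angluin [1] introduced the learning model and the L\* algorithm. The binary search of Rivest and Schapire [16], which we reuse, gives $O(kn^2+n\log m)$ queries for one machine with $k$ inputs and $n$ states. The L# algorithm [18] has the same bound.

The closest work is CL\* [12]. Its termination proof yields a polynomial bound when counter-examples are minimal, but allows up to $K$ rounds, each of which restarts L\*. Other counter-examples are distilled by enumerating subsets of the alphabets. We keep its strategy of merging alphabets only on evidence of dependence.

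Samadi et al. [17] and Henry et al. [9] extend the discovery of alphabets to synchronising components. Henry et al. prove correctness and termination, restart the local learners when the alphabets change, and evaluate the cost experimentally. Their composition operator allows synchronisation, which ours does not. Koenders and Moerman [10] decompose outputs instead of inputs.

Other approaches are given structural information in advance [6,7,13,15]. In particular, Fujinami et al. [8] obtain bounds polynomial in the sum of the component sizes, given the network structure and direct access to each component. We know of no earlier matching upper and lower bounds for unknown component alphabets.

Lower bounds and query trade-offs for a single automaton are due to Balcázar et al. [3,4] and Kruger et al. [11]. Our hidden transitions and chains of locks follow this line of work, and combination locks go back to Moore [14]. Such bounds do not simply add up over components, because one reset allows an experiment on every component.

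We borrow two further tools. Finding a relevant variable by binary search is standard; see Blum et al. [5]. Random subproducts come from computational group theory [2].

## 3 Preliminaries

### 3.1 Finite State Machines

An FSM is a complete deterministic Mealy machine. Fix a target FSM $M$ with input alphabet $I$. For $w\in I^+$, let $f(w)$ be the last output of $M$ on $w$. Define $f_H$ likewise for another FSM $H$. The two are equivalent iff $f=f_H$.

A word $e\in I^+$ *separates* $u$ and $v$ if $f(ue)\ne f(ve)$. A word *ends in* $B\subseteq I$ if its last letter belongs to $B$. Logarithms are to base 2.

### 3.2 Decomposing FSMs

The projection $P_B(w)$ deletes from $w$ the letters outside $B$. In the interleaving composition of FSMs with disjoint input alphabets, each input is processed by the FSM that owns it, while the others keep their states.

**Definition 1 (Independent partition).** A partition of $I$ is *independent* if $f(w)=f(P_B(w))$ for every part $B$ and every $w$ ending in $B$.

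This restates Definition 6 of [12]: $M$ is equivalent to the composition of its restrictions to the parts.

**Lemma 1.** *There is an independent partition that refines all others.*

*Proof.* The partition $\{I\}$ is independent. Let $B$ and $B'$ be parts of two independent partitions, and let $w$ end in $B\cap B'$. Then $f(w)=f(P_B(w))=f(P_{B\cap B'}(w))$. So independence is preserved by common refinement. ∎

Write $I_1,\dots,I_p$ for this finest partition. Let $M_i$ be the minimal FSM equivalent to $M$ restricted to $I_i$. It has $k_i=|I_i|$ inputs and $n_i$ states. Since $M$ is equivalent to $M_1\|\cdots\|M_p$, we have two facts.

- **(F1)** If $u,v$ end in $I_i$ and $P_{I_i}(u)=P_{I_i}(v)$, then $f(u)=f(v)$.
- **(F2)** If $u,v\in I_i^*$ are separated by any word of $I^+$, they reach different states of $M_i$.

### 3.3 Model Learning

The learner knows only $I$. An *output query* costs one reset and returns the output sequence of $M$ on a word, and hence $f$ on all its nonempty prefixes. Answers are cached.

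An *equivalence query* submits a hypothesis $H$, which may be given as a list of components. The teacher answers *yes*, or returns a word of length at most $m$ on which the output sequences differ. With one output query we cut this word to a prefix $w$ with $f(w)\ne f_H(w)$. From now on, *counter-example* means such a word. The teacher may be adversarial and may see the learner's past random choices.

## 4 Compositional Learning with Tracks

The learner maintains:

- a partition of $I$ into *blocks*, initially singletons;
- a set $S$ of access words, initially $\{\epsilon\}$;
- a set $E\subseteq I^+$ of suffixes, initially empty;
- words $R_1,R_2,\dots$, called *tracks*, initially empty.

For a block $B$, let $S_B=S\cap B^*$, and let $E_B$ consist of the words of $E$ that end in $B$. Words of $E_B$ may contain letters of other blocks. A block and its letters are *passive* if $S_B=\{\epsilon\}$, and *active* otherwise. We maintain four invariants.

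- **(I1)** Every block is contained in some $I_i$.
- **(I2)** $S$ is prefix-closed, and each of its words uses a single block. Distinct $s\in S_B$ and $s'\in S_{B'}$ are separated by a word of $E_B\cup E_{B'}$. Here $B=B'$ is allowed.
- **(I3)** Each $s\in S_B\setminus\{\epsilon\}$ is separated from $\epsilon$ by a *witness* $z_s\in E_B$ that is a prefix of a track.
- **(I4)** Every letter occurring in a track or in a word of $E$ is active.

**Definition 2 (Tables and hypothesis).** The table of $B$ holds $f(se)$, $f(sa)$ and $f(sae)$ for $s\in S_B$, $a\in B$ and $e\in E_B$. The *row* of $u$ is $(f(ue))_{e\in E_B}$. The table is *closed* if every $sa$ has the row of some $s'\in S_B$, which is unique by (I2). In that case $H_B$ has state set $S_B$, initial state $\epsilon$, and transitions $s\xrightarrow{a/f(sa)}s'$. The hypothesis $H$ is the composition of all $H_B$.

By (I2), the input $s\in S_B$ leads $H_B$ to state $s$. A passive block has $E_B=\emptyset$, a closed table and a one-state hypothesis.

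The learner changes its data by *steps*. A step either merges two blocks or inserts an access word. Each of the next two procedures makes exactly one step.

**Procedure Link$(u,v)$.** It requires that $u,v$ end in a block $B$, that $P_B(u)=P_B(v)$, and that $f(u)\ne f(v)$.

1. Choose $w\in\{u,v\}$ with $f(w)\ne f(P_B(w))$. Let $B_1,\dots,B_r$ be the other blocks occurring in $w$.
2. Put $g(j)=f(P_{B\cup B_1\cup\dots\cup B_j}(w))$, so that $g(0)\ne g(r)$. Find $j$ with $g(j-1)\ne g(j)$ by binary search, and merge $B$ with $B_j$.

**Procedure Insert$(B,s,e_0)$.** It requires that $s\in S_B\cdot B$, that $e_0\in B^+\cup E_B$, and that $s$ is separated from each word of $S_B$ by some word of $E_B\cup\{e_0\}$.

1. Choose $e\in E_B\cup\{e_0\}$ separating $s$ from $\epsilon$. Let $R_t$ be the first track with no letter of $B$, and put $z=R_tP_B(e)$.
2. If $f(z)\ne f(e)$, call Link$(z,e)$ and return. If $f(sz)\ne f(se)$, call Link$(sz,se)$ and return.
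3. For each nonempty track $R$ in order, query $R$ and $sR$. If $f(sy)\ne f(y)$ for a prefix $y$ of $R$ ending in a block $B'\ne B$, merge $B$ with $B'$ and return.
4. Add $s$ to $S$, add $e_0$ and $z$ to $E$, and set $R_t:=z$.

Line 3 compares $s$ with the access words of all other blocks, at a cost independent of the number of blocks.

**Procedure Resolve$(w)$.** While $f(w)\ne f_H(w)$, repeat the following, where $B$ always denotes the current block of the last letter of $w$.

1. Let $v=P_B(w)=v_1\cdots v_\ell$. If $f(w)\ne f(v)$, call Link$(w,v)$ and go to line 3.
2. Let $s_j$ be the state of $H_B$ after $v_1\cdots v_j$, and put $g(j)=f(s_jv_{j+1}\cdots v_\ell)$ for $0\le j<\ell$. Find $j$ with $g(j)\ne g(j+1)$ by binary search. Call Insert$(B,\ s_jv_{j+1},\ v_{j+2}\cdots v_\ell)$.
3. While some $sa\in S_B\cdot B$ has a row that no word of $S_B$ has, call Insert$(B,sa,e_0)$ with any $e_0\in E_B$.

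The search in line 2 succeeds because $g(0)=f(w)\ne f_H(w)=g(\ell-1)$. The word $s_jv_{j+1}$ has the row of $s_{j+1}$, so $E_B$ separates it from every other word of $S_B$. The new suffix separates it from $s_{j+1}$. Thus the requirement of Insert holds in line 2, and it clearly holds in line 3. Every step of Resolve involves $B$, so all tables are closed after line 3.

**Definition 3 (Major steps and epochs).** A step is *major* if it is an insertion or merges two active blocks. A major step starts an *epoch* of the resulting block. The epoch ends when that block takes part in another major step.

During an epoch the block may absorb passive blocks. We keep calling it $B$, and $S_B$ and $E_B$ do not change. Each epoch has a set $F_B\subseteq I$, initially empty.

**Definition 4 (Neutral words).** Let $B$ be active and $g\in\{f,f_H\}$. A word $x$ is *$g$-neutral* for $B$ if

$$g(sxe)=g(se)\quad\text{and}\quad g(sx')=g(x')\tag{1}$$

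for all $s\in S_B$, all $e\in E_B$ and all nonempty prefixes $x'$ of $x$.

**Procedure Test$(B,F)$.** List $F\subseteq I$ in a fixed order, and keep each letter independently with probability $1/2$. Call the resulting word $x$. Query $sxe$ for all $s\in S_B$ and $e\in E_B$. The test *fires* if some $se$ is a counter-example, or if some equation in (1) holds for exactly one of $f$ and $f_H$. In the latter case, one of the two words in that equation is a counter-example. A test that fires returns the counter-example found.

If $B\subseteq I_i$, this counter-example ends in $I_i$. Indeed, when $x'$ ends outside $I_i$, the equation $g(sx')=g(x')$ holds for both $f$ and $f_H$.

**Algorithm 1.** Repeat the following *round*.

1. Submit $H$. If the answer is *yes*, return $H$ and the blocks.
2. Call Resolve$(w)$ on the counter-example $w$. If it made a major step, end the round.
3. Otherwise *sweep* the block $B$ of the last letter of $w$, in stages $j=1,2,\dots$. In stage $j$, let $Z$ be the set of passive letters. A *trial* runs Test$(B,Z)$ and Test$(B,F_B)$, and fires if either does. Run trials until one fires or $r_j=\lceil5\log(j+4)\rceil$ have been run.
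   - If none fires, set $F_B:=Z$ and end the round. The sweep is then *complete*.
   - Otherwise call Resolve on one counter-example returned. If it makes a major step, end the round. If not, go to stage $j+1$.

Lemma 4 below shows that the swept block is active.

### 4.1 Termination Analysis

**Lemma 2.** *Every step preserves (I1)–(I4). Whenever Insert$(B,s,e_0)$ merges $B$ with another block, that other block is active.*

*Proof.* Let $B\subseteq I_i$. In Link, if $B_j$ lay outside $I_i$, then (F1) would give $g(j-1)=g(j)$. In line 3 of Insert, if $B'$ lay outside $I_i$, then (F1) would give $f(sy)=f(y)$. So merges preserve (I1). They preserve the other invariants because $S_{B\cup B'}=S_B\cup S_{B'}$ and $E_{B\cup B'}=E_B\cup E_{B'}$. A block merged with $B$ during Insert has a letter in a track or in a word of $E$, so it is active by (I4).

Now suppose that Insert reaches line 4. By line 2, $f(sz)=f(se)\ne f(e)=f(z)$, so $z$ is a witness for $s$. Tracks are only extended, so old witnesses remain valid, and (I3) holds. The block $B$ is now active, which gives (I4).

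For (I2), the requirement of Insert separates $s$ from the old words of $S_B$, including $\epsilon$. Let $s'\in S_{B'}\setminus\{\epsilon\}$ with $B'\ne B$. Its witness was checked in line 3, so

$$f(sz_{s'})=f(z_{s'})\ne f(s'z_{s'}).$$

Hence $z_{s'}\in E_{B'}$ separates $s$ and $s'$. Finally, $S$ stays prefix-closed because $s\in S_B\cdot B$. ∎

Thus no state of a component is discovered twice, even while the component is spread over many blocks.

**Lemma 3.** *Within $I_i$ there are at most $n_i-1$ insertions, at most $k_i-1$ merges, and at most $2(n_i-1)$ major steps. At most $2(n_i-1)$ words of $E$ end in $I_i$. Letters of $I_i$ occur only in the tracks $R_1,\dots,R_{n_i-1}$.*

*Proof.* By (I2) and (F2), $|S\cap I_i^*|\le n_i$. This bounds the insertions, each of which adds at most two suffixes, both ending in its block. The bound on merges follows from (I1). Only insertions increase the number of active blocks, by at most one each, and merging two active blocks decreases it. This bounds the major steps.

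Suppose that an insertion in $B\subseteq I_i$ extends $R_t$. Each of $R_1,\dots,R_{t-1}$ contains a letter of $B$, and these letters were put there by distinct earlier insertions within $I_i$. Hence $t\le n_i-1$. ∎

**Theorem 1.** *Algorithm 1 always terminates, after at most $N+K-p+1$ equivalence queries. It returns the finest independent partition and the minimal FSMs of its components.*

*Proof.* By Lemma 3 there are at most $N+K-p$ steps. Every iteration of a loop in Resolve makes a step. So does every round but the last, and every stage of a sweep but its last. This proves termination and the bound.

At termination $f=f_H$, so the blocks form an independent partition. By (I1) and Lemma 1 they are $I_1,\dots,I_p$. Each $H_{I_i}$ is equivalent to $M_i$ and has at most $n_i$ states. ∎

### 4.2 Counting Equivalence Queries

We now show that sweeps remove the dependence on $K$. Call $a\in B$ *idle* if it labels a self-loop with output $f(a)$ at every state of $H_B$. Whether a letter of $B$ is idle does not change during an epoch.

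**Lemma 4.** *When a sweep of $B$ starts, $B$ is active and contains a non-idle letter that was passive at the start of the round.*

*Proof.* The preceding call of Resolve changed $f_H(w)$ without a major step. So it only merged passive blocks with each other or into an active block, and all merged blocks are now part of $B$. Merging passive blocks does not change $f_H$. Nor does absorbing passive letters that turn out to be idle. ∎

Call $F$ *quiet* for $B$ if the random word drawn by Test$(B,F)$ is $f$-neutral with probability greater than $3/4$. Quietness depends only on $f$, $F$, $S_B$ and $E_B$, so it does not change during an epoch.

A quiet set can still contain letters that matter to $B$, because undiscovered states may mask their effect. Part (b) of the next lemma shows that once one such letter is found, the set becomes a steady source of counter-examples. This is why the algorithm remembers $F_B$.

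**Lemma 5.** *Test$(B,F)$ fires with probability at least $1/4$ in each of these cases:*

*(a) $F$ is not quiet, and all its letters are passive;*

*(b) $F$ is quiet and contains a non-idle letter $a\in B$.*

*Proof.* (a) Every word of passive letters is $f_H$-neutral. So the test fires whenever $x$ is not $f$-neutral.

(b) We may assume $f_H(se)=f(se)$ for all $s\in S_B$ and $e\in E_B$, since otherwise the test always fires. Let words act on the states of $H_B$ through their projections on $B$. If an $f_H$-neutral word $x$ takes $s$ to $s'$, then $f(s'e)=f_H(sxe)=f(se)$ for all $e\in E_B$. Hence $s'=s$ by (I2), and $x$ acts as the identity.

Group the possible values of $x$ into pairs $uv$ and $uav$. Suppose that both words of a pair are $f_H$-neutral. Since $uv$ acts as the identity on a finite set, $u$ and $v$ act as mutually inverse permutations. Since $uav$ also acts as the identity, so does $a$. Moreover, $f_H(sua)=f_H(ua)$ for all $s\in S_B$, and the words $su$ reach every state. So $a$ has the same output at every state, namely $f(a)$. Then $a$ is idle, a contradiction.

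Thus $x$ is $f_H$-neutral with probability at most $1/2$, and $f$-neutral with probability more than $3/4$. With probability more than $1/4$ it is $f$-neutral but not $f_H$-neutral, and then the test fires. ∎

**Theorem 2.** *The expected number of equivalence queries is at most $8N+1$.*

*Proof.* Given the history before a stage, its trials fire independently with a common probability $\theta$. Call a sweep *unlucky* if it completes in a stage with $\theta\ge1/4$. Since $(3/4)^5<1/4$, the probability of this, given the history before the sweep, is at most

$$\sum_{j\ge1}(3/4)^{r_j}\le\sum_{j\ge1}(j+4)^{-2}<\tfrac14 .$$

Of two successive complete sweeps in one epoch, at least one is unlucky. To see this, suppose that the first is not. By Lemma 5(a), the set $F_B$ that it stores is quiet. The set of passive letters only shrinks, so $F_B$ contains the non-idle letter that Lemma 4 provides for the second sweep. By Lemma 5(b), every stage of the second sweep has $\theta\ge1/4$, so that sweep is unlucky.

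Let $X$ count the complete sweeps and $U$ the unlucky ones. There are at most $2N$ epochs, so $X\le2U+2N$. Every incomplete sweep contains a major step, so there are at most $X+2N$ sweeps. Therefore $\mathbb E U\le(\mathbb EX+2N)/4$. As $X$ is bounded by Theorem 1, these inequalities give $\mathbb EX\le6N$.

Every round but the last contains a major step or a complete sweep. The expected number of rounds is thus at most $2N+6N+1$. ∎

### 4.3 Counting Resets

We first check that reusing suffixes and tracks does not create long words.

**Lemma 6.** *A letter $a\in I_i$ occurs at most $m+n_i^2$ times in any word of $E$, any track and any argument of Resolve. Every output query has length $O(K(m+n^2))$.*

*Proof.* Let $\mu$ be the least number, at least $m$, that bounds the occurrences of $a$ in every word of $E$. Nonempty tracks belong to $E$. An access word over $I_i$ has length less than $n_i$, and a random word of Test contains $a$ at most once. So an argument of Resolve contains $a$ at most $\mu+n_i$ times.

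An insertion in $B$ adds $e_0$ and $z=R_tP_B(e)$ to $E$. The word $e_0$ is either old or a suffix of the projection on $B$ of such an argument. The two factors of $z$ have no letter in common. Hence $\mu$ grows only if $a\in B$, and then by at most $n_i$. By Lemma 3, $\mu\le m+n_i(n_i-1)$ throughout, which proves the first claim.

Every query is a concatenation of a bounded number of access words, single letters, random words, and subsequences of the words just considered or of the teacher's answers. The second claim follows. ∎

**Lemma 7.** *The expected number of trials in sweeps of blocks within $I_i$ is $O(k_i)$.*

*Proof.* Each stage of such a sweep directly follows a call of Resolve that made at least one merge within $I_i$. So there are fewer than $k_i$ such stages in total.

Consider stage $j$ of a sweep, given the preceding history. If $\theta\ge1/20$, its expected number of trials is at most 20. Otherwise the probability $\pi$ that it is the last stage of the sweep satisfies

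$$\pi\ge(19/20)^{r_j}\ge\tfrac12(j+4)^{-1/2},$$

because $(19/20)^5>2^{-1/2}$. Its number of trials is then at most $r_j\le2r_j\sqrt{j+4}\,\pi\le Cj\pi$, for an absolute constant $C$.

In both cases the expectation is at most $20+Cj\pi$. Summing over $j$, the expected number of trials in a sweep is at most $20+C$ times its expected number of stages. Summing over the sweeps proves the lemma. ∎

**Theorem 3.** *Algorithm 1 always runs in time polynomial in $K$, $n$ and $m$. Its expected number of resets is*

$$O\Big(\sum_i k_in_i^2+N(n+\log m)+K\log K\Big).$$

*Proof.* Apart from $O(1)$ queries per step, the output queries fall into five groups.

*Tables.* Nothing is ever removed from $S$ or $E$. By Lemma 3, all tables of blocks within $I_i$ have $O(k_in_i^2)$ distinct entries over the whole run.

*Trials.* A trial within $I_i$ costs $O(n_i^2)$ queries. By Lemma 7, the expected total for $I_i$ is $O(k_in_i^2)$.

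*Searches in Link.* There are fewer than $K$ of them, each costing $O(\log K)$.

*Line 3 of Insert.* If the call ends in an insertion, this line costs $O(n)$, for a total of $O(Nn)$. If it ends in a merge within $I_i$, it stops at a track containing a letter of $I_i$. By Lemma 3 it then costs $O(n_i)$, for a total of $O(\sum_i k_in_i)$.

*Searches in line 2 of Resolve.* Each is followed by one step. By Lemma 6, a search within $I_i$ costs $O(\log(k_i(m+n_i^2)))$. By Lemma 3, the searches followed by a major step therefore cost $O(\sum_i k_in_i^2+N\log m)$ in total.

If the step is not major, then by Lemma 2 the block $B$ was passive and becomes part of an active block. This happens at most once per call of Resolve. If the argument $w$ came from the teacher, the search costs $O(\log m)$, and by Theorem 2 the expected total is $O(N\log m)$. If $w$ came from a test, it ends in a passive letter and so has the form $sx'$. The letters of $s$ are active, so $|P_B(w)|\le K$. The search then costs $O(\log K)$, which we charge to the merge.

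Adding the five groups gives the bound. In every run there are at most $N+K$ steps and $O(K\log K)$ trials, and all words have polynomial length. The product $H$ is never built explicitly. So the running time is polynomial. ∎

**Remark.** Without the sweeps, the algorithm is deterministic and Theorem 1 still holds. The bound of Theorem 3 then holds in every run, with an additional term $O(K\log m)$.

## 5 Worst-Case Evaluation

We now turn to RQ2. Let $\mathcal C(p,k,n)$ be the class of compositions of $p$ FSMs, each with $k$ inputs, at most $n$ states and outputs in $\{0,1\}$, over a fixed alphabet of $K=pk$ inputs. In this section, teachers must return a counter-example of length at most $(Kn)^2$ whenever one exists.

**Definition 5.** A *$(Q,q)$-learner* is a randomised algorithm that, for every target in $\mathcal C(p,k,n)$ and every such teacher, receives *yes* with probability at least $1/2$, using at most $Q$ resets and $q$ equivalence queries. It may know $p,k,n$, use unlimited computation, and submit arbitrary FSMs.

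### 5.1 Subject Systems

We define two random families of targets, for large $k$ and $n$. Put $h=2\lfloor n/8\rfloor$ and $k'=\lfloor k/2\rfloor$. Component $i$ has $k'$ *data letters* and a fixed set of $k-k'$ *control letters*, which include $\alpha_i$ and $\beta_i$.

Each component starts with a lock of $h$ states. Its key $\kappa_i$ is an independent, uniformly random word of $h$ control letters, and reading the key leads to a state $u_0$. Unspecified transitions lead to a sink, and unspecified outputs are 0. Each family also has a list of words called *probes*, ordered by component.

**Family A (hidden transitions).** The alphabets are fixed. Behind the lock lie states $u_0,\dots,u_{h-1}$ and $v_0,\dots,v_{h-1}$. The letter $\alpha_i$ takes $u_j$ to $u_{j+1}$ and $v_t$ to $v_{t-1}$, where these exist. The letter $\beta_i$ outputs 1 at $v_0$ and leads to the sink.

A *slot* is a triple $(i,j,a)$ with $0\le j<h$ and $a$ a data letter of component $i$. It has an independent uniform value $\tau\in\{0,\dots,h-1\}$, and $a$ takes $u_j$ to $v_\tau$. Its probes, listed consecutively, are $\kappa_i\alpha_i^j\,a\,\alpha_i^t\beta_i$ for $0\le t<h$. Such a probe has last output 1 iff $t=\tau$.

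**Family B (hidden alphabets).** The $pk'$ data letters form $k'$ fixed groups, each numbered $0,\dots,p-1$. Each group is assigned to the components by an independent uniform bijection. Behind the lock lie two states $u_0,u_1$, which every data letter of the component swaps. The letter $\beta_i$ outputs 1 at $u_1$ and leads to the sink.

For each component $i$, group $G$ and bit position $b<\lceil\log p\rceil$, there is a probe $\kappa_i\,y\,\beta_i$, where $y$ lists the letters of $G$ whose number has bit $b$ set. Its last output is bit $b$ of the number of the letter that component $i$ owns in $G$.

In both families, components have at most $3h+1\le n$ states, and probes have length at most $n+p$.

### 5.2 Teacher Design

The teacher returns the first probe on which the last output of the hypothesis is wrong. If there is none, the learner *wins* and we stop the game. A $(Q,q)$-learner wins with probability at least $1/2$.

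Component $i$ is *exposed* once the teacher has returned a probe of a component $i'\ge i$. In the *sealed game*, output queries are answered as if unexposed components always produced 0. The sealed game stops the learner from studying several unknown components with one reset.

**Lemma 8.** *If $pQ\le (k')^h/4$, then a $(Q,q)$-learner wins the sealed game with probability at least $1/4$.*

*Proof.* Fix $i$ and all random choices except $\kappa_i$. The sealed run does not depend on $\kappa_i$ until component $i$ is exposed or the game is won. Call a query in this part of the run a *hit* if its projection on component $i$ starts with $\kappa_i$. A projection starts with at most one possible key, so a hit occurs with probability at most $Q/(k')^h$.

Hence, with probability at least $3/4$, no component is hit. In that case the sealed run and the real run coincide. ∎

### 5.3 Results

**Theorem 4.** *There are constants $c>0$ and $n_0$ with the following property. If $k,n\ge n_0$, $p\le k^{n/20}$ and $q\le cKn$, then every $(Q,q)$-learner has*

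$$Q>cK(n^2+\log p).$$

*If the learner is told the $p$ alphabets, it still needs $Q>cKn^2$.*

*Proof.* Suppose $Q\le cK(n^2+\log p)$ with $c\le1$. For large $n_0$,

$$pQ\le2n^2k^{2+n/10}\le k^{n/5}/4\le(k')^h/4,$$

so Lemma 8 applies. We show that, for small $c$, the sealed game is won with probability less than $1/4$.

*Case 1: $Q\le2cKn^2$.* We use Family A. Its alphabets are fixed, so this case also proves the second claim. Condition on the keys and the learner's random choices.

To answer an equivalence query, the teacher examines the slots in order until it finds one with a wrong probe. We *declare* a slot, and add its value to the history, as soon as one of the following happens:

1. an output query tests its true value;
2. output queries have excluded $h/2$ of its values;
3. the teacher examines it.

All slots of components before the last exposed one are declared, and unexposed components are silent. The projection of a query on the last exposed component has at most one probe as a prefix. So the answer to an output query depends on the undeclared slots through at most one test of the form $\tau=t$. By induction, given the history, the undeclared slots are independent, and each is uniform on more than $h/2$ remaining values.

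Rule 1 therefore declares at most $2Q/h$ slots in expectation. Rule 2 declares at most $2Q/h$ slots. A hypothesis is right on all probes of a slot for at most one value of that slot. So each undeclared slot examined stops the examination with probability at least $1/2$, and rule 3 declares at most $2q$ slots in expectation.

Winning requires all $pk'h\ge Kn/15$ slots to be declared, where we use $k'\ge k/3$ and $h\ge n/5$. By Markov's inequality, this has probability at most

$$\frac{4Q/h+2q}{Kn/15}\le630c<\tfrac14 .$$

*Case 2: $Q>2cKn^2$.* Then $\log p>n^2$. We use Family B, which has $L=pk'\lceil\log p\rceil\ge(K\log p)/3$ probes. Thus $Q\le6cL$ and $q\le3cL$. Since $p!\ge p^{p/2}$, there are $(p!)^{k'}\ge2^{L/4}$ assignments of the data letters.

Fix the keys and the learner's random choices. We encode each assignment on which the sealed game is won by two items:

- the set $T$ of indices of returned probes that exceed all indices returned earlier;
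- one bit per output query, namely the output at the $(h+1)$-st occurrence of a control letter of the last exposed component, or 0 if there is no such position.

The run can be replayed from this code, while maintaining the true values of all probes up to the largest index returned so far.

Consider an equivalence query. If the hypothesis errs on a known probe, the answer is determined. Otherwise the answer is the next index in $T$, or the game is won if none is left. Probes before that index have the value that the hypothesis predicts, and the probe at that index has the opposite value.

Consider an output query. Components before the last exposed one are determined by their known probes, and unexposed components are silent. The last exposed component can output 1 only at the recorded position. So the answer is determined.

The winning hypothesis gives the values of all probes, and these determine the assignment. Hence the encoding is injective, and the number of winning assignments is at most

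$$2^Q\sum_{j\le q}\binom Lj\le2^{L/8}$$

for small $c$. The winning probability is at most $2^{-L/8}<1/4$. ∎

The number of equivalence queries cannot be reduced much either.

**Theorem 5.** *If $Q\ge1$ and $\ell$ is an integer with $k^\ell\ge16Q$, then every $(Q,q)$-learner has $q\ge\frac p5\lfloor(n-1)/\ell\rfloor$.*

*Proof.* Let $r=\lfloor(n-1)/\ell\rfloor$, and fix the alphabets. Give each component $r$ independent uniform keys of length $\ell$ over its $k$ inputs. It outputs 1 exactly when the word it has read is the concatenation of its first $j$ keys, for some $j\ge1$. This takes $r\ell+1\le n$ states.

The probes for a key consist of the preceding keys of its component followed by any $\ell$ inputs of that component. The teacher examines the keys in order and returns the first wrong probe. Declare a key when an output query passes it or the teacher examines it.

An output query tests each key at most once. So, given the history, undeclared keys are independent and uniform on at least $15Q$ values each. Each key is therefore declared by an output query with probability at most $1/15$. As in Case 1 above, an equivalence query declares at most two keys in expectation. Success requires all $pr$ keys to be declared. Hence $pr/2\le pr/15+2q$, which gives $q\ge pr/5$. ∎

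**Corollary 1.** *Fix $d\ge1$, and let $k$ and $n$ be sufficiently large.*

*(a) Suppose $p\le k^{n/20}$ and $\log k\le d(n^2+\log p)$. For every $q$ with $32pn\le q\le cKn$, the least $Q$ for which a $(Q,q)$-learner exists is*

$$\Theta\big(K(n^2+\log p)\big),$$

*and Algorithm 1 attains this bound. If the alphabets are given, the least $Q$ is $\Theta(Kn^2)$.*

*(b) If $p,n,Q\le k^d$, then every $(Q,q)$-learner has $q=\Omega(pn)$.*

*The implied constants depend only on $d$.*

*Proof.* (a) The lower bounds are Theorem 4. For the upper bounds we estimate $N$ and $m$.

Suppose that one of the $p$ FSMs decomposes further into minimal components with $n_j$ states. All tuples of their states are reachable and pairwise inequivalent, so $\prod_j n_j\le n$ and $\sum_j(n_j-1)\le n-1$. Thus $N\le p(n-1)$.

If a hypothesis of Algorithm 1 errs on a word ending in $B\subseteq I_i$, then a shortest path in the product of $M_i$ and $H_B$ gives a counter-example of length at most $n^2$. So we may take $m=(Kn)^2$.

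Now $p\le k^{n/20}$ gives $N(n+\log m)=O(pn^2\log k)=O(Kn^2)$. The condition on $\log k$ gives $K\log K=O(K(n^2+\log p))$. Stop Algorithm 1 when either query count exceeds four times its bound from Theorem 2 or Theorem 3. By Markov's inequality, it succeeds with probability at least $1/2$, and $4(8N+1)\le32pn$. For given alphabets, use the baseline from Section 1.

(b) Apply Theorem 5 with $\ell=\lceil d\rceil+1$. ∎

### 5.4 Limitations

Theorems 1–3 hold for all targets, but we prove optimality only in the ranges of Corollary 1. Part (a) leaves out small $k$ or $n$, more than $k^{n/20}$ components, and alphabets that are superpolynomial in both $2^{n^2}$ and $p$.

Our reset counts exclude the tests that a practical tool would use to approximate equivalence queries, which we count separately. The total number of input symbols is polynomial by Lemma 6 and Theorem 3, but we do not claim that it is optimal. We report no experiments.

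## 6 Conclusions

The finest interleaving decomposition of an FSM can be learned in polynomial time from arbitrary counter-examples. The expected number of equivalence queries is within a factor of eight of the standard bound for a known decomposition. In the range of Corollary 1, hiding the decomposition changes the optimal number of resets from $\Theta(Kn^2)$ to $\Theta(Kn^2+K\log p)$.

It remains open whether $K\log K$ can always be replaced by $K\log p$, and whether a deterministic learner can meet the same bounds. Another question is whether tracks can be adapted to the synchronising systems of [9].
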